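# A Short Proof that Effective Receptive Fields Are Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo, Li, Urtasun and Zemel showed that in a stack of $n$ linear convolutional layers sharing a nonnegative kernel, the impact of the input pixels on an output unit is asymptotically Gaussian in distribution, with width of order $\sqrt n$. Their argument ends by invoking the central limit theorem. We give a short proof from first principles. Slightly reweighting the kernel by an exponential translates the receptive field, and integrating this fact over all translations produces the Gaussian. The proof uses no Fourier analysis, no layer-by-layer comparison with Gaussian variables, and no derivative of a test function. It works in any dimension, and it also covers the gradient variance for independent zero-mean weights with a common variance profile.

## 1 Introduction

A unit in a deep convolutional network depends on a window of the input, its receptive field, whose side grows linearly with depth. The pixels in this window do not matter equally. Luo et al. [1] measured the impact of a pixel by the derivative of the output with respect to it. For $n$ linear layers sharing a nonnegative kernel, they found that the normalized impact converges in distribution to a Gaussian after centering and rescaling by $\sqrt n$. The *effective receptive field* (ERF) therefore spans a fraction of order $1/\sqrt n$ of the window.

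Their derivation uses the Fourier transform to write the impact as a coefficient of a polynomial power. It then quotes a combinatorial result identifying this coefficient as a probability, and finally quotes the central limit theorem. Almost all of the difficulty is in the last step, so a simpler proof has to simplify that step.

Our proof rests on one observation. Multiply the kernel weights by an exponential factor with slope of order $1/\sqrt n$, an operation called *tilting*. On the one hand, this multiplies the whole impact profile by an exponential. On the other hand, it changes only a small fraction of the steps in a typical path through the network, and by the law of large numbers these changes add up to a translation. A single integral shows that a profile for which the two effects agree is Gaussian.

The limit theorem is classical, and our contribution is the proof. Section 2 develops the theory, with the main theorem and its complete proof in Section 2.3. Section 3 compares the argument with the simplest earlier proofs we know and credits its ingredients.

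## 2 The Shape of the Effective Receptive Field

As in [1], we use one channel per layer and ignore biases and image boundaries. Pixels are indexed by $\mathbb Z^d$, with $d=2$ for images. Layer $p$ has a finitely supported kernel $w_p$ and computes
$$x^p(s)=\sum_m w_p(m)\,x^{p-1}(s+m),\qquad p=1,\dots,n.$$
Let $g_p(t)=\partial x^n(0)/\partial x^p(t)$, so that $g_0(t)$ is the impact of input pixel $t$. Then $g_n$ is the unit impulse at $0$, and the chain rule gives $g_{p-1}=w_p*g_p$. Hence
$$g_0(t)=\sum_{m_1+\dots+m_n=t}w_1(m_1)\cdots w_n(m_n).\tag{1}$$

We call $(m_1,\dots,m_n)$ a *path*. If each kernel is nonnegative and sums to one, (1) says that
$$g_0(t)=\mathbb P(X_1+\dots+X_n=t),$$
where the steps $X_p$ are independent and $X_p$ has law $w_p$. Rescaling a kernel only rescales $g_0$, so the normalization costs nothing.

### 2.1 The basic example: all weights equal

Suppose every kernel equals one on $\{0,\dots,k-1\}^d$. Then $g_0=k^{dn}w^{*n}$, where $w$ is the uniform distribution on this cube and $w^{*n}$ is its $n$-fold convolution. Each coordinate of a step has variance
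$$\frac{(k-1)(2k-1)}{6}-\frac{(k-1)^2}{4}=\frac{k^2-1}{12}.$$
The normalized impact thus has standard deviation $\sqrt{n(k^2-1)/12}$ along each axis, while the full window has side $n(k-1)+1$.

The case $d=1$, $k=2$ shows the idea of the proof. Rescale the steps to $\pm1$, and raise the probability of $+1$ from $1/2$ to $1/2+a/(2\sqrt n)$. This can be done by flipping about $a\sqrt n/2$ steps, a number whose fluctuations are only of order $n^{1/4}$. On the scale $\sqrt n$, the endpoint of the path simply moves by $a$. Lemma 2 below makes this precise for every nonnegative kernel.

### 2.2 Randomly initialized weights

Now let all weights be independent with mean zero, and let $\operatorname{Var}[w_p(m)]=c_p\,w(m)$, where $c_p>0$ and $w$ is a fixed probability distribution. The gradient $g_p$ depends only on the layers above $p$, so it is independent of $w_p$. Thus $g_{p-1}=w_p*g_p$ has mean zero, and the cross terms in its square have mean zero too:
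$$\mathbb E[g_{p-1}(t)^2]=c_p\sum_m w(m)\,\mathbb E[g_p(t-m)^2].\tag{2}$$
Iterating gives $\operatorname{Var}[g_0(t)]=c_1\cdots c_n\,w^{*n}(t)$. As observed in [1], this case also comes down to the shape of $w^{*n}$.

### 2.3 Arbitrary nonnegative kernels

**Theorem 1.** *Let $w$ be a finitely supported probability distribution on $\mathbb Z^d$, with mean $\mu$ and covariance $\Sigma$. Then $w^{*n}$ has mean $n\mu$ and covariance $n\Sigma$, and for every bounded continuous $f$,*
$$\sum_t w^{*n}(t)\,f\!\left(\frac{t-n\mu}{\sqrt n}\right)\longrightarrow \mathbb E f(G),\qquad G\sim\mathcal N(0,\Sigma).$$

Means and covariances of independent steps add, so only the limit needs proof. If $\Sigma=0$ it is trivial. Otherwise, choose affine coordinates on the affine span of the support of $w$ in which the mean is $0$ and the covariance is $I$, and write $d$ for the dimension of that span. The lattice plays no further role.

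Let $X_1,\dots,X_n$ be independent with law $w$, and put
$$W=\frac{X_1+\dots+X_n}{\sqrt n},\qquad \varphi(y)=(2\pi)^{-d/2}e^{-|y|^2/2}.$$
We must show that $\mathbb E f(W)\to\int f\varphi$. Expanding the exponential in two finite sums gives, for $|\theta|\le1$,
$$M(\theta):=\sum_m w(m)e^{\theta\cdot m}=1+\tfrac12|\theta|^2+O(|\theta|^3),\qquad \sum_m m\,w(m)e^{\theta\cdot m}=\theta+O(|\theta|^2).\tag{3}$$

**Lemma 2 (tilting is shifting).** *For fixed $a\in\mathbb R^d$ and bounded, uniformly continuous $h$,*
$$\mathbb E\big[h(W)\,e^{a\cdot W-|a|^2/2}\big]-\mathbb E\,h(W+a)\longrightarrow0.$$

*Proof.* Let $\theta=a/\sqrt n$ and $w'(m)=w(m)e^{\theta\cdot m}/M(\theta)$. Draw independent pairs $(X_p,X_p')$ with marginals $w$ and $w'$, by putting mass $\min(w(m),w'(m))$ on $(m,m)$ and pairing the leftover masses in any fixed way. Since $w'\to w$, we have $\mathbb P(X_1'\ne X_1)\to0$.

Let $W'=(X_1'+\dots+X_n')/\sqrt n$. The difference $W'-W$ has mean $\sqrt n\,\mathbb EX_1'$, which tends to $a$ by (3). Its total variance is at most $\mathbb E|X_1'-X_1|^2$, which tends to $0$ because the steps are bounded. By Chebyshev's inequality $W'-W\to a$ in probability, and so
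$$\mathbb E\,h(W')-\mathbb E\,h(W+a)\to0.$$

Tilting multiplies the probability of each path by $e^{a\cdot W}/M(\theta)^n$, so
$$\mathbb E[h(W)e^{a\cdot W}]=M(\theta)^n\,\mathbb E\,h(W').$$
Finally, $M(\theta)^n\to e^{|a|^2/2}$ by (3). ∎

*Proof of Theorem 1.* Assume $|f|\le1$. The function $h=f\varphi$ is continuous and vanishes at infinity, so Lemma 2 applies to it. Since $\varphi(y)e^{a\cdot y-|a|^2/2}=\varphi(y-a)$, the lemma says that for every $a$,
$$\Delta_n(a):=\mathbb E\big[f(W)\,\varphi(W-a)\big]-\mathbb E\big[(f\varphi)(W+a)\big]\longrightarrow0.$$
Both expectations are finite sums. Integrating them over $a$, term by term, gives
$$\int\Delta_n(a)\,da=\mathbb E f(W)-\int f\varphi.\tag{4}$$

It remains to dominate $\Delta_n$. For every unit vector $u$ we have $\varphi(y)\le e^{1/2+u\cdot y}$, because $|y+u|^2\ge0$. Taking $u$ opposite to $\pm a$ and using (3),
$$\mathbb E\,\varphi(W\pm a)\le e^{1/2-|a|}\,M(u/\sqrt n)^n\le Ce^{-|a|},$$
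with $C$ independent of $n$ and $a$. Thus $|\Delta_n(a)|\le2Ce^{-|a|}$, and (4) tends to $0$ by dominated convergence. ∎

**Remarks.**

1. Let $d=1$, let $w$ be supported in $\{0,\dots,k-1\}$, and suppose $\Sigma=\sigma^2>0$. Squeezing the indicator of a half-line between two continuous ramps gives the cumulative form stated in [1]:
$$\sum_{t\le n\mu+x\sigma\sqrt n}w^{*n}(t)\longrightarrow\int_{-\infty}^x\varphi\qquad\text{for all }x\in\mathbb R.$$
The ERF size, defined in [1] as one standard deviation, is exactly $\sigma\sqrt n$. Its ratio to the window size $n(k-1)+1$ is of order $1/\sqrt n$.
2. The kernel may contain zeros, and in two dimensions it need not be separable. As in [1], deterministic kernels of mixed sign are not covered.
3. As in [1], the convergence is in distribution. A pixelwise statement would be false in this generality, since the kernel $(\frac12,0,\frac12)$ gives zero impact to every odd pixel.

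### 2.4 Activation functions and dropout

An activation function or a dropout mask inserts a factor $\gamma_p(t)$ into the backward pass:
$$g_{p-1}(t)=\gamma_p(t)\,(w_p*g_p)(t).$$
Take random weights as in Section 2.2, and adopt the simplifying assumptions of [1]:

- $w_p$ is independent of $g_p$;
- $\gamma_p(t)$ is independent of the pair $(w_p,g_p)$;
- $b_p=\mathbb E[\gamma_p(t)^2]$ is positive, finite and independent of $t$.

For a ReLU that is active half of the time, $b_p=1/2$. Equation (2) then holds with $b_pc_p$ in place of $c_p$. The gradient variance is again a constant multiple of $w^{*n}$, and Theorem 1 applies. For activation functions the independence is a modeling assumption, and we make no claim without it.

### 2.5 Kernels that change with the layer

Dilating a layer spreads out its kernel. Subsampling multiplies the offsets of each higher layer by the stride. A skip connection around one linear layer adds a unit impulse to its kernel. In each case (1) holds with kernels that depend on $p$. The same proof handles such kernels, provided that no single layer dominates.

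**Theorem 3.** *For each $n$, let $w_1,\dots,w_n$ be finitely supported probability distributions on $\mathbb Z^d$, with means $\mu_p$ and with covariances summing to an invertible matrix $V$. Suppose that*
$$\delta:=\max_p\ \max_{m:\,w_p(m)>0}\big|V^{-1/2}(m-\mu_p)\big|\longrightarrow0.$$
*Then the image of $w_1*\dots*w_n$ under $t\mapsto V^{-1/2}(t-\sum_p\mu_p)$ converges in distribution to $\mathcal N(0,I)$.*

*Proof.* Let $Y_p=V^{-1/2}(X_p-\mu_p)$ have law $q_p$ and covariance $C_p$. Put $s_p=\mathbb E|Y_p|^2\le\delta^2$ and $W=\sum_pY_p$. Then $\sum_p C_p=I$ and $\sum_p s_p=d$.

Fix $a$, let $M_p=\mathbb Ee^{a\cdot Y_p}$, and let $Y_p'$ have law $q_p'(y)=q_p(y)e^{a\cdot y}/M_p$. Expanding the exponential gives, uniformly in $p$ and for $a$ in bounded sets,
$$\log M_p=\tfrac12a^{\top}C_pa+O(\delta s_p),\qquad \mathbb EY_p'=C_pa+O(\delta s_p),\qquad q_p'=(1+O(\delta))\,q_p.$$
Couple $Y_p$ and $Y_p'$ as in Lemma 2. The leftover masses are the positive and negative parts of $q_p'-q_p$, so
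$$\mathbb E|Y_p'-Y_p|^2\le2\sum_y|y|^2\,|q_p'(y)-q_p(y)|=O(\delta s_p).$$

Now sum over $p$. We find that $\prod_pM_p\to e^{|a|^2/2}$, that $\sum_p Y_p'-W$ has mean tending to $a$ and total variance tending to $0$, and that $\mathbb Ee^{u\cdot W}$ is bounded uniformly over unit vectors $u$ for large $n$. These are the only estimates used in Section 2.3, so the rest of the proof is unchanged. ∎

This is the bounded case of Lindeberg's theorem [2]. Its hypothesis holds whenever the kernels have bounded diameter and their covariances are bounded below by a fixed positive multiple of $I$. Some such hypothesis is necessary: the kernel $(\frac12,\frac12)$ with dilations $1,2,4,\dots,2^{n-1}$ gives an exactly flat profile.

## 3 Discussion

**Relation to other proofs of the Gaussian limit.** The simplest earlier proofs we know use Lindeberg's swapping method [2], as streamlined by Trotter [3], Pippenger [4] and Chin [5]. For bounded steps their truncation arguments can be dropped, but four components remain:

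- a reduction to smooth test functions, or an added smoothing variable;
- the fact that sums of independent Gaussians are Gaussian;
- a chain of $n$ hybrid sums, with one step replaced at a time;
- a Taylor expansion of the test function at each link, with the remainders summed.

Section 2.3 needs none of these. It makes one comparison, between the kernel and its tilt, and settles it by Chebyshev's inequality. It then takes one dominated integral. The test function is an arbitrary bounded continuous function, as in the definition of convergence in distribution. The only function expanded is the exponential, and the only Gaussian integral used is $\int\varphi=1$. This is the sense in which the proof is simpler. The price is that it uses bounded steps, whereas [3, 4, 5] need only a finite variance. Convolution kernels always have bounded steps.

Other routes need more preparation. Fourier proofs need an inversion, continuity or smoothing theorem; see [6] for a recent account that includes rates. Stein's method, even in the short zero-bias form [7], solves a differential equation and bounds the solution. Chin [8] treats finitely supported steps by decomposing them into two-valued ones and applying the de Moivre–Laplace theorem. There are also proofs through the Wasserstein metric [9] and through doubling of variables [10].

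**Relation to earlier uses of tilting.** The ingredients of our proof are old. Exponential tilting goes back to Esscher [11], and Bobkov and Götze [12] use it to study the central limit theorem in Rényi divergence. That tilting a Gaussian translates it is the finite-dimensional Cameron–Martin formula [13]. Converse statements, which classify the exponential families that are also translation families, are due to Dynkin, Lindley and Ferguson; see [14]. Stein's identity is the derivative of the Gaussian tilting formula at $a=0$.

The closest ideas come from asymptotic statistics [15, Chapters 6 and 8]. Lemma 2 resembles Le Cam's third lemma, and integration over the shift parameter appears in proofs of the Hájek–Le Cam convolution theorem. There, asymptotic normality is an input. Here a coupling supplies the shift first, and normality is the output. Couplings that perturb each of $n$ variables by order $1/\sqrt n$ are also used by Chatterjee [16] to bound fluctuations from below. We are not aware of an earlier proof of the Gaussian limit that combines these ingredients in this way.

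## 4 Conclusion

For a deep linear stack with a nonnegative kernel, a small tilt of the kernel both reweights and translates the impact profile. Integrating over the tilt shows that the profile is asymptotically Gaussian in distribution. This proves the main theorem of [1] without appeal to the central limit theorem, and the same argument covers layer-dependent nonnegative kernels when no layer dominates.
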